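# The optimal rate for split variational inclusions with a large Gaussian matrix and a planted solution

Claude

*Autonomous unpublished manuscript*

**Abstract** We study split variational inclusions in which the linear operator is an $m\times d$ Gaussian matrix, a solution is planted independently of the matrix, and the two maximal monotone operators are arbitrary but, up to the planting, independent of the matrix. The accuracy $\varepsilon$ is fixed, $m\to\infty$ with $d/m$ bounded, and resolvents may be used with a large parameter. We give a randomized self-adaptive method that reaches residual $O(\varepsilon)$, with probability tending to one, using $O(\varepsilon^{-2/3})$ matrix-vector products and $O(\varepsilon^{-2/3}\log(2/\varepsilon))$ resolvents. No error bound, uniqueness or distance from a phase transition is assumed. The number of products has the optimal order among all methods, whereas methods with predetermined coefficients need at least order $\varepsilon^{-1}$ in the same model. The results are applied to split feasibility and split minimization problems.

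**Keywords** Split variational inclusion, Resolvent operator, Self-adaptive method, Gaussian matrix, Oracle complexity

**Mathematics Subject Classification** 47J25 · 47H05 · 90C25 · 60B20

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces. For a maximal monotone operator $B$ and $\beta>0$, let $J_\beta^B=(I+\beta B)^{-1}$ be its resolvent. Given maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$, and a bounded linear operator $A:H_1\to H_2$, the split variational inclusion problem (SVIP), a special case of a problem of Moudafi [1], is

$$\text{find } x\in H_1 \text{ such that } 0\in B_1(x) \text{ and } 0\in B_2(Ax).$$

Its solutions are the zeros of the residual

$$\operatorname{res}(x)=\|x-J_1^{B_1}x\|+\|Ax-J_1^{B_2}Ax\|.$$

If $B_1$ and $B_2$ are the normal cones of closed convex sets $C$ and $Q$, this is the split feasibility problem (SFP), and $\operatorname{res}(x)=\operatorname{dist}(x,C)+\operatorname{dist}(Ax,Q)$.

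Byrne et al. [2] solved the SVIP by the iteration

$$x_{n+1}=J_\beta^{B_1}(x_n-\lambda Ux_n),\qquad U=A^*(I-J_\beta^{B_2})A,\qquad 0<\lambda<2/\|A\|^2. \tag{1}$$

Self-adaptive methods, such as that of López et al. [3], compute the step size from the iterates instead. Ma and Jia [4] proved weak convergence of an inertial method with the rule

$$\lambda_{n+1}=\min\Big\{\frac{\delta\|w_n-y_n\|^2}{\langle Uw_n-Uy_n,w_n-y_n\rangle},\ \lambda_n+S_n\Big\},$$

where $w_n,y_n$ are trial points and $\{S_n\}$ is summable. In experiments with a Gaussian matrix, their method was faster than methods with a fixed $\lambda$.

This raises the question of whether self-adaptivity can improve the order of convergence, and by how much. For the SFP with a worst-case matrix, deterministic methods gain nothing from it. The accelerated projected gradient method [5] has predetermined coefficients and gives residual $O(k^{-1})$ after $k$ products with $A$ and $A^*$. By Nemirovsky [6], no deterministic method has a better order in high dimension, even for linear equations.

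We therefore keep the Gaussian matrix of [4, Example 4.1], and replace the linear monotone operators of that example by arbitrary ones.

**Condition (G).** $H_1=\mathbb R^d$ and $H_2=\mathbb R^m$, where $d\le\Lambda m$ for a given $\Lambda\ge1$. The entries of $A$ are independent $N(0,1/m)$ variables. Before $A$ is drawn, one chooses points $x_0,z\in\mathbb R^d$ and maximal monotone operators $B_1$ on $\mathbb R^d$ and $B$ on $\mathbb R^m$ with

$$\|x_0-z\|\le1,\qquad 0\in B_1(z),\qquad 0\in B(0).$$

Then $B_2=B(\,\cdot-Az)$, so that $z$ is a solution.

A method is given $x_0$, but not $z$. It may compute *products* $Ax$ and $A^*v$, and resolvents of $B_1$ and $B_2$ with any parameter. Any other known bound on $\|x_0-z\|$ reduces to 1 by scaling.

We prove the following under (G), with $\varepsilon$ fixed and $m\to\infty$.

- A self-adaptive method reaches residual $O(\varepsilon)$ with $O(\varepsilon^{-2/3})$ products, uniformly over all $B_1$ and $B$ (Theorem 3.1).
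- No method has a better order, even if it is randomized and resolvents are free (Theorem 4.1).
- Methods with predetermined coefficients need at least order $\varepsilon^{-1}$ products (Theorem 4.2).

Thus the optimal residual after $k$ products has order $k^{-3/2}$, and predetermined coefficients cannot attain it.

The closest earlier results are of two kinds. The first is the average-case analysis of quadratic problems [7–9]. For least squares with a large square Gaussian matrix, it gives the rate $k^{-3}$ for the squared residual, by orthogonal polynomials. Our theorem shows that arbitrary convex constraints and monotone operators do not worsen this exponent.

The second concerns convex constraints with Gaussian data. When $Q=\{Az\}$, uniqueness of the solution undergoes a phase transition as $m$ grows [10], and projected gradient methods converge linearly when $m$ is sufficiently far above it [11]. Our bound needs no such margin. To our knowledge, no rate better than $k^{-1}$ was known to hold uniformly over all convex sets in this model.

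Several tools are borrowed.

- The basic step is that of approximate message passing [12,13], which was analyzed for nonseparable maps in [14]. We add a Halpern anchor [15] and estimate divergences by random probes, as in [16].
- Lemma 2.4 is the conditioning technique of [17,18], in a form close to [19].
- Comparing iterates through their Gaussian correlation is an idea used in [17,20].
- The use of rotational invariance to reduce a general method to a Krylov method follows [21].

The new ingredients are the choice of the anchor weight, the bound on the number of steps that make little progress (Part 5 of the main proof), and a contraction estimate that does not degenerate at the phase transition (Part 6).

Sect. 2 collects the lemmas. Sect. 3 gives the algorithm and its analysis, Sect. 4 the lower bounds, and Sect. 5 the applications.

## 2 Preliminaries

A map $T$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y$. Both $J_\beta^B$ and $I-J_\beta^B$ are everywhere defined and firmly nonexpansive [22].

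**Lemma 2.1** *If $T$ is firmly nonexpansive, $T0=0$ and $\lambda\in[0,1]$, then*

$$\|T(\lambda a)-\lambda Ta\|^2\le\lambda(1-\lambda)\big(\langle Ta,a\rangle-\|Ta\|^2\big).$$

*Proof.* Put $x=Ta$ and $x'=T(\lambda a)$. Then $\|x'\|^2\le\lambda\langle x',a\rangle$ and $\|x-x'\|^2\le(1-\lambda)\langle x-x',a\rangle$. Substitute these bounds in

$$\|x'-\lambda x\|^2=(1-\lambda)\|x'\|^2+\lambda\|x-x'\|^2-\lambda(1-\lambda)\|x\|^2.\qquad\square$$

**Lemma 2.2** *Let $0\in B(0)$, and let $\bar x$ be an average of points $x_t=J_\beta^Ba_t$ with $\|a_t\|\le\ell$. Then $\|\bar x-J_1^B\bar x\|^2\le2\ell^2/\beta$.*

*Proof.* Put $y=J_1^B\bar x$ and $b_t=(a_t-x_t)/\beta\in B(x_t)$. Then $\|b_t\|\le\ell/\beta$ and $\|y-x_t\|\le2\ell$. Average the inequalities $\langle\bar x-y-b_t,y-x_t\rangle\ge0$. $\square$

**Lemma 2.3** *Let $T$ be firmly nonexpansive on $\mathbb R^d$. Let $\xi,\xi'$ be centered and jointly Gaussian, each with covariance $s^2I$, and with cross-covariance $(1-\delta)s^2I$, where $\delta\in[0,2]$. For fixed $a$, put $X=T(a+\xi)$ and $X'=T(a+\xi')$. Then*

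$$\tfrac12\mathbb E\|X-X'\|^2\le\big(\delta-\tfrac{\delta^2}2\big)\mathbb E\langle X,\xi\rangle+\tfrac{\delta^2}2\big(\mathbb E\|X\|^2-\|\mathbb EX\|^2\big).$$

*Proof.* Let $\rho=1-\delta$, and let $c_j$ be the squared $L^2$ norm of the degree $j$ part of the Hermite expansion of $X$. Then

$$\tfrac12\mathbb E\|X-X'\|^2=\sum_{j\ge1}c_j(1-\rho^j),\qquad \sum_{j\ge1}c_j=\mathbb E\|X\|^2-\|\mathbb EX\|^2.$$

For every $\delta$ we have $\mathbb E\|X-X'\|^2\le\mathbb E\langle X-X',\xi-\xi'\rangle=2\delta\,\mathbb E\langle X,\xi\rangle$. Dividing by $2\delta$ and letting $\delta\to0$ gives $\sum_jjc_j\le\mathbb E\langle X,\xi\rangle$.

The sum $1+\rho+\dots+\rho^{j-1}$ is at most $j-(j-1)\delta$ if $\rho\ge0$, and at most 1 if $\rho<0$. In both cases $1-\rho^j\le j(\delta-\delta^2/2)+\delta^2/2$. Multiply by $c_j$ and sum. $\square$

**Lemma 2.4** *Let $A$ be as in (G). Suppose a procedure computes at most $K$ products, each argument being a measurable function of the earlier products and of a random element $\xi$ independent of $A$. On an enlarged probability space there are random vectors $g_t,e_t\in\mathbb R^d$ and $h_t,e'_t\in\mathbb R^m$, $1\le t\le K$, with the following properties.*

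*(a) The vectors $g_t\sim N(0,I_d/m)$ and $h_t\sim N(0,I_m/m)$ are mutually independent and independent of $\xi$.*

*(b) The nonzero $e_t$ form an orthonormal basis of the span of the arguments of $A$. The nonzero $e'_t$ do the same for $A^*$.*

*(c) Put $\mathsf G=\sum_tg_t{e'_t}^{\top}$ and $\mathsf H=\sum_th_te_t^\top$. There is a random $\zeta$ with $\mathbb E\zeta^2\le K^2/m$ such that, for all arguments $x$ of $A$ and $v$ of $A^*$,*

$$\|Ax-\mathsf Hx-\mathsf G^*x\|\le\zeta\|x\|,\qquad\|A^*v-\mathsf Gv-\mathsf H^*v\|\le\zeta\|v\|.$$

*Proof.* If the $t$th product is with $A$, let $e_t$ be the new Gram–Schmidt vector (zero if there is none), and let $e'_t=0$. Proceed symmetrically for $A^*$. Let $P_t$ and $P'_t$ be the projections onto the spans of the $e_j$ and of the $e'_j$ with $j<t$.

By induction and the independence of orthogonal Gaussian components, $(I-P'_t)A(I-P_t)$ is distributed, given the past, as the same compression of a fresh copy of $A$. Take fresh Gaussian vectors $\tilde g_t,\tilde h_t$ with the laws in (a), and set

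$$h_t=(I-P'_t)Ae_t+P'_t\tilde h_t\ \text{ if } e_t\ne0,\qquad g_t=(I-P_t)A^*e'_t+P_t\tilde g_t\ \text{ if } e'_t\ne0.$$

In the remaining cases set $h_t=\tilde h_t$ and $g_t=\tilde g_t$. This gives (a) and (b).

Let $e_t\ne0$. If $j<t$ and $e'_j\neq0$, then $\langle Ae_t,e'_j\rangle=\langle g_j,e_t\rangle$. Hence

$$(\mathsf H+\mathsf G^*-A)e_t=\sum_{j<t}\langle h_t,e'_j\rangle e'_j+\sum_{j>t}\langle g_j,e_t\rangle e'_j.$$

In each coefficient the Gaussian vector is independent of the other factor, so the coefficient has second moment at most $1/m$. The same holds for $A^*$. Summing over $t$ gives (c). $\square$

Add two further independent vectors $g_0,h_0$ with the laws in (a). For $\mathbf c\in\mathbb R^{K+1}$, write $g(\mathbf c)=\sum_{t=0}^Kc_tg_t$ and $h(\mathbf c)=\sum_{t=0}^Kc_th_t$.

**Lemma 2.5** *Fix $K,L,\Lambda$. Let $d\le\Lambda m$ and $\|x_0\|\le1$, and let $J$ and $F$ be deterministic nonexpansive maps on $\mathbb R^d$ and $\mathbb R^m$ that fix 0. Consider the families*

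$$\{x_0,\ g(\mathbf c),\ J(\eta x_0+g(\mathbf c))\}\quad\text{and}\quad\{h(\mathbf c),\ Fh(\mathbf c)\},\qquad 0\le\eta\le1,\ \|\mathbf c\|\le L.$$

*The supremum of $|\langle X,X'\rangle-\mathbb E\langle X,X'\rangle|$ over pairs from the same family tends to zero in probability as $m\to\infty$, uniformly in $d,x_0,J,F$.*

*Proof.* The variables $\|X\pm X'\|$ have bounded second moments and are $2L/\sqrt m$-Lipschitz functions of standard Gaussian variables. By the Gaussian Poincaré inequality, their variances are $O(1/m)$. Polarization proves the claim for each fixed pair.

Each $X$ is Lipschitz in $(\eta,\mathbf c)$ with constant $1+\sum_t(\|g_t\|+\|h_t\|)$, which is bounded in $L^2$. A finite net of parameters completes the proof. $\square$

**Limits.** To avoid carrying $o(1)$ terms, we take limits of deterministic sequences along a fixed free ultrafilter. A bounded sequence of numbers is identified with its limit. Bounded sequences of vectors, modulo those whose norms tend to zero, form a Hilbert space with inner product $\lim\langle\cdot,\cdot\rangle$. Uniformly bounded linear maps act on these spaces, and so do firmly nonexpansive maps that fix 0. A sequence that takes finitely many values may be treated as constant. Strict inequalities become nonstrict in the limit.

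## 3 Main results

Fix $\varepsilon\in(0,1]$ and put

$$\beta=18\Lambda\varepsilon^{-4},\qquad k=\lceil\varepsilon^{-2/3}\rceil,\qquad J=J_\beta^{B_1},\qquad F=I-J_\beta^{B_2}.$$

The method draws $g_0\sim N(0,I_d/m)$ and $h_0\sim N(0,I_m/m)$ once. It keeps a state $(w,v)\in\mathbb R^d\times\mathbb R^m$ and uses four operations.

**Primal trial** at a pair $(\eta,\sigma)$, where $\eta\in[0,1]$ and $\sigma>\|v\|$. Compute

$$r=\sqrt{\sigma^2-\|v\|^2},\qquad\tilde w=w+rg_0,\qquad x=J(\eta x_0+(1-\eta)\tilde w),$$

and the scalars

$$\begin{aligned}
\theta&=\langle x-x_0,g_0\rangle/r, & \Psi&=\sigma^2\theta,\\
N&=\|x-\tilde w\|^2+2\Psi-\sigma^2d/m, & S&=N+\varepsilon^2,\\
b&=\langle x-\tilde w,x-x_0\rangle+\Psi, & D&=\Psi-N+b.
\end{aligned}$$

**Dual trial** for $(x,\theta)$. Compute

$$p=Ax-\theta v+\varepsilon h_0,\qquad u=Fp,\qquad\tau=\langle u,h_0\rangle/\varepsilon.$$

When this follows a primal trial, put $\Delta=\sigma^2\tau-\Psi-2\varepsilon^2$. The pair $(\eta,\sigma)$ is called *low* if $\Delta<0$, *balanced* if $0\le\Delta\le\varepsilon\sigma$, and *high* if $\Delta>\varepsilon\sigma$.

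**Update.** Replace $v$ by $-u/\tau$, and then $w$ by $x+A^*v$. This is the only operation that changes the state.

**Anchor search** at $\sigma$. Make a primal trial with $\eta=0$, and accept it if $D\le S/9$. Otherwise bisect $[0,1]$ in $\eta$, using primal trials, until $S/18\le D\le S/9$. A midpoint replaces the left end if $D>S/9$, and the right end if $D<S/18$.

**Algorithm 3.1**

**Step 0.** Put $x=Jx_0$, $\theta=0$, $v=0$, and make a dual trial. If $\|u\|\le4\varepsilon$, return $x$. Otherwise update, and put $\sigma_1=1/\varepsilon$ and $n=1$.

**Step 1.** Make an anchor search at $\sigma_n$, followed by a dual trial. If the pair is high, go to Step 2. If it is balanced, go to Step 4. If it is low, return $x$ when $n=1$, and go to Step 3 when $n>1$.

**Step 2.** Put

$$\mu=b/64,\qquad\chi=(2\mu b-\mu^2\|x-x_0\|^2)/S.$$

If $\|u\|^2>(1-\chi/25)\tau S$, replace $(x,\theta)$ by $(x-\mu(x-x_0),(1-\mu)\theta)$ and repeat the dual trial. In either case, update, put $\sigma_{n+1}^2=(\sigma_n^2+\|v\|^2)/2$, increase $n$ by one, and go to Step 1.

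**Step 3.** The pair found at $\sigma_n$ is low and the pair found at $\sigma_{n-1}$ is high. Bisect $[\sigma_n,\sigma_{n-1}]$, making an anchor search and a dual trial at each midpoint, and keeping one low end and one high end. When the length is at most $\varepsilon^3/(150\Lambda)$, bisect instead the straight segment between the two end pairs, using primal and dual trials. Go to Step 4 as soon as a balanced pair is found.

**Step 4.** Keep the balanced pair fixed. Repeat $2k$ times a primal trial, a dual trial and an update, obtaining points $x_1,\dots,x_{2k}$. Return $\frac1k\sum_{t=k+1}^{2k}x_t$.

*Remark 3.1* Apart from the random probes, consecutive points in Step 4 satisfy

$$x^+=J\big(\eta x_0+(1-\eta)(x-\tau^{-1}A^*u)\big),\qquad u^+=F\big(Ax^++(\theta/\tau)u\big).$$

This is (1) with a self-adaptive step size $1/\tau$, an anchor, and an inertial term in $H_2$. Only a bounded number of vectors is stored. The proof shows that $w$ behaves like $z$ plus Gaussian noise of level $\|v\|$. Steps 1 and 2 lower this noise, and Step 4 converts a balanced pair into a small residual.

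**Theorem 3.1** *For every $\Lambda\ge1$ there is a constant $c_\Lambda$ with the following property. For all $\varepsilon\in(0,1]$ and $\pi_0>0$ there is $m_0$ such that, for every problem satisfying (G) with $m\ge m_0$, the following holds with probability at least $1-\pi_0$.*

*Algorithm 3.1 is well defined and stops after at most $c_\Lambda\varepsilon^{-2/3}$ products and $c_\Lambda\varepsilon^{-2/3}\log(2/\varepsilon)$ resolvent evaluations. With $\ell=3\sqrt\Lambda/\varepsilon$, its output $\bar x$ satisfies:*

*(a) $\bar x$ is an average of points $J_\beta^{B_1}a$ with $\|a-z\|\le\ell$, and $\|A\bar x-\bar y\|\le16\varepsilon$ for an average $\bar y$ of points $J_\beta^{B_2}p$ with $\|p-Az\|\le\ell$;*

*(b) $\operatorname{res}(\bar x)\le18\varepsilon$.*

*Proof.* Since $2\ell^2/\beta=\varepsilon^2$ and $I-J_1^{B_2}$ is nonexpansive, (b) follows from (a) and Lemma 2.2. The algorithm commutes with translating $H_1$ by $z$ and $H_2$ by $Az$. We may therefore assume $z=0$, so that $J$ and $F$ are deterministic and fix 0.

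***Part 1.** Reduction to exact identities.*

The constant $c_\Lambda$ is determined by the counts in Parts 3 and 5. Truncate the algorithm after $K$ oracle calls, where $K$ exceeds the sum of the two claimed bounds, or at the first undefined operation.

Suppose the theorem fails. Then there is a sequence of problems with $m\to\infty$ and failure probabilities larger than $\pi_0$. By a diagonal argument, we can choose one failing outcome for each problem so that the errors in Lemma 2.4, and in Lemma 2.5 for every $L$, tend to zero.

Pass to the limit as in Sect. 2. There are finitely many sequences of branches, so we may assume that all runs take the same one. It suffices to show that in the limit all denominators are positive, the counts hold, and (a) holds with strict inequalities. We follow the run step by step, using only the nonstrict form of each test.

Call $g(\mathbf c)$ and $h(\mathbf c)$, together with their bounded coefficient vectors, *noises*. Put $[g(\mathbf c),g(\mathbf c')]=\langle\mathbf c,\mathbf c'\rangle$, and similarly for $h$. The *level* of a noise is $\|\mathbf c\|$. Lemma 2.5 is uniform in the parameters, so it applies when they depend on the outcome. We obtain three rules.

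**(R1)** For bounded arguments, $Ax=\mathsf Hx+\mathsf G^*x$ and $A^*v=\mathsf Gv+\mathsf H^*v$. Here $\mathsf Hx$ is a noise, $[\mathsf Hx,\mathsf Hx']=\langle x,x'\rangle$ and $[\mathsf Hx,h_0]=0$. The same holds for $\mathsf G$ and $g_0$.

**(R2)** We have $\langle x_0,g\rangle=\langle Jx_0,g\rangle=0$, $\|g\|^2=(d/m)[g,g]$ and $\|h\|^2=[h,h]$. The inner products among $x_0$, $g$ and $J(\eta x_0+(1-\eta)g)$ depend only on $\eta$ and the level of $g$. Those among $h$ and $Fh$ depend only on the level of $h$.

**(R3)** If $g$ has positive level and $x=J(\eta x_0+(1-\eta)g)$, then $\langle x,g'\rangle=\langle x,g\rangle[g,g']/[g,g]$ for every noise $g'$. The same holds for $Fh$.

The last rule holds because, for fixed coefficients, $g'-([g,g']/[g,g])g$ is centered and independent of $g$.

***Part 2.** The meaning of the computed scalars.*

Call a state *proper* if $v$ is a bounded argument of $A^*$ and $w=\mathsf Gv$. Consider a primal trial from a proper state with $\|v\|<\sigma\le1/\varepsilon$. Then $\tilde w$ is a noise of level $\sigma$. By (R2) and (R3), $\langle x,g'\rangle=\theta[\tilde w,g']$ for all noises $g'$. Therefore $\mathsf G^*x=\theta v$ and

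$$\Psi=\langle x,\tilde w\rangle,\qquad N=\|x\|^2,\qquad b=\langle x,x-x_0\rangle,\qquad D=\langle x,\tilde w-x_0\rangle. \tag{2}$$

By (R2), the identity $\mathsf G^*x=\theta v$ also holds in Step 0 and after the replacement in Step 2.

It follows that in every dual trial $p=\mathsf Hx+\varepsilon h_0$ is a noise of squared level $S=\|x\|^2+\varepsilon^2$. By (R3) and firm nonexpansiveness,

$$\langle u,h'\rangle=\tau[p,h']\ \text{ for all noises }h',\qquad\|u\|^2\le\langle u,p\rangle=\tau S,\qquad0\le\tau\le1. \tag{3}$$

In particular $\mathsf H^*u=\tau x$. Hence, if $\tau>0$, the update gives $w=x+\mathsf Gv-x$, and the new state is proper. Also, the point $y=p-u=J_\beta^{B_2}p$ satisfies, with $v$ taken before the update,

$$Ax-y=u+\theta v-\varepsilon h_0. \tag{4}$$

If Step 0 returns, (4) gives $\|Ax-y\|\le5\varepsilon$. Otherwise $\|u\|\ge4\varepsilon$ and $S\le2$. Then (3) gives $\tau>0$, and the new state satisfies $\|v\|\le S/\|u\|<\sigma_1$.

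By (R2), the numbers $\Psi,N,b,D,\tau,\|u\|,\Delta$ are functions of $(\eta,\sigma)$ alone. They may be computed using $\tilde w=\sigma g_0$ and $p=\sqrt S\,h_0$. We have $\|x\|,\|\tilde w\|\le\sqrt\Lambda/\varepsilon$ and $S\ge\varepsilon^2$, so these functions are Lipschitz with constants polynomial in $\Lambda/\varepsilon$. In particular, $D$ and $S$ are $3\Lambda/\varepsilon$-Lipschitz in $\sigma$.

***Part 3.** Every bisection ends after $O(\log(2\Lambda/\varepsilon))$ steps, and every pair submitted to a dual trial satisfies*

$$\eta D\ge0,\qquad D\le S/2. \tag{5}$$

At $\eta=1$ we have $D=-\langle Jx_0,x_0\rangle\le0$. So during the bisection of an anchor search, $D-S/9$ is nonnegative at the left end and at most $-\varepsilon^2/18$ at the right end. The Lipschitz bound gives the claimed number of steps, and the accepted pair satisfies (5).

We next record the consequences of (5). Put $\alpha=\langle x,x_0\rangle=\Psi-D$. Firm nonexpansiveness gives $N\le\Psi-\eta D\le\Psi$. Hence $\alpha\ge(\Psi-\varepsilon^2)/2$, while $\alpha\le\sqrt N\le\sqrt\Psi$. Thus

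$$N\le\Psi\le6,\qquad\Psi\le2\alpha+\varepsilon^2. \tag{6}$$

A high pair satisfying (5) has $\varepsilon\sigma\le\Delta\le\sigma^2$, so $\sigma\ge\varepsilon$. Since $\sigma_n^2\ge\sigma_{n-1}^2/2$, all levels in Step 3 are at least $\varepsilon/2$. The values of $\Delta$ at a low end and a high end therefore differ by at least $\varepsilon^2/2$. This bounds the length of the second bisection in Step 3. The length of the first is bounded by its stopping rule.

It remains to prove (5) at a point $(\eta,\sigma)$ of the final segment. Let $\eta_1\le\eta\le\eta_2$ be the weights of its ends, and let $x^{(i)},D_i,S_i$ refer to $(\eta_i,\sigma)$, with the same $\tilde w$. Moving an end to the level $\sigma$ changes $D$ and $S$ by at most $\varepsilon^2/50$. Consequently $D_1\le S_1/7$, which settles the case $\eta_2=0$.

If $\eta_2>0$, then also $D_2\ge\varepsilon^2/18-\varepsilon^2/50>0$. Firm nonexpansiveness and (2) show that $D$ is nonincreasing in $\eta$ and that

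$$\|x-x^{(1)}\|^2\le(\eta-\eta_1)(D_1-D).$$

Hence $0\le D\le S_1/7$ and $\sqrt S\ge(1-7^{-1/2})\sqrt{S_1}$. These inequalities give (5).

Finally, suppose Step 1 returns with $n=1$. Then $\Delta\le0$ and (6) give $\tau\le8\varepsilon^2$. So $\|u\|^2\le56\varepsilon^2$ and $\|\theta v\|\le\Psi/\sigma_1\le6\varepsilon$. By (4), $\|Ax-y\|\le15\varepsilon$.

***Part 4.** Each execution of Step 2 lowers the level.*

Let all scalars refer to the high pair $(\eta,\sigma)$, where $\sigma=\sigma_n$. Put $T=\sigma^2\tau=\Delta+\Psi+2\varepsilon^2>0$. We claim that the updated vector $v^+$ satisfies

$$\|v^+\|^2\le(1-\chi/25)\,S/\tau. \tag{7}$$

This is immediate if no replacement is made.

By (6), $\|x-x_0\|\le4$ and $b^2\le16N$. Therefore

$$b^2/64\le\chi S\le S/2. \tag{8}$$

If the replacement is made, the new dual trial has squared level $\hat S=\lambda^2S$, where $\lambda=\sqrt{1-\chi}\ge2^{-1/2}$. Denote its results by $\hat u$ and $\hat\tau$. By (R2), $\|\hat u\|=\|F(\lambda p)\|$. We have $\|u\|^2\ge(1-\chi/25)\tau S$ and $1-\lambda\le\lambda\chi$, so Lemma 2.1 gives

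$$\|\hat u\|\ge\lambda\|u\|-\sqrt{\lambda(1-\lambda)\chi\tau S/25}\ \ge\ \lambda\sqrt{\tau S}\,(1-\chi/4).$$

By (3), $\hat\tau>0$ and

$$\|v^+\|^2\le\frac{\hat S^2}{\|\hat u\|^2}\le\frac{1-\chi}{1-\chi/2}\cdot\frac S\tau\le\Big(1-\frac\chi2\Big)\frac S\tau.$$

This proves (7).

Define the *gain* of the step by $\gamma=1-\sigma_{n+1}^2/\sigma_n^2\le1/2$. From (7) and (8),

$$2\gamma T\ \ge\ T-S+\frac{b^2}{1600}\ =\ \Delta+\varepsilon^2+(\Psi-N)+\frac{b^2}{1600}. \tag{9}$$

All four terms on the right are nonnegative. Since $\Delta\ge\varepsilon\sigma$ and $T\le\sigma^2$,

$$\gamma\ge\varepsilon/(2\sigma). \tag{10}$$

In particular $\|v^+\|<\sigma_{n+1}<\sigma_n$, so the next trials are well defined.

***Part 5.** Step 2 is executed $O(\varepsilon^{-2/3})$ times.*

All implied constants in this part are absolute. Inequality (10) alone would allow order $\varepsilon^{-1}$ steps. We show that steps with a small gain are confined to a short range of levels.

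Consider a step with gain at most $\gamma$, where $\gamma\le1/8$. By (9), $T-N\le4\gamma T$, so $T\le2N$. Using (9) again,

$$\varepsilon\sigma\le4\gamma N,\qquad\Psi-N\le4\gamma N,\qquad|b|\le80\sqrt{\gamma N}. \tag{11}$$

If this step has $\eta>0$, the anchor search gives $N/18\le D=\Psi-N+b=O(\sqrt{\gamma N})$. Then $N=O(\gamma)$, and (11) implies

$$\sqrt{\varepsilon\sigma}=O(\gamma). \tag{12}$$

Now take two steps with $\eta=0$ and gains at most $\gamma$, at levels $\sigma$ and $\lambda\sigma$ with $1/2\le\lambda\le1$. Let $x=J\tilde w$ belong to the first. By (R2), the scalars $N',b'$ of the second are those of $x'=J(\lambda\tilde w)$. Lemma 2.1 and (11) give $\|x'-\lambda x\|\le\sqrt{\gamma N}$, and hence $N'\le4N$. By (2),

$$\lambda(1-\lambda)N=\lambda b-b'+(N'-\lambda^2N)-\langle x'-\lambda x,x_0\rangle.$$

By (6) and (11), every term on the right is $O(\sqrt{\gamma N})$. Using the first inequality of (11) once more, we obtain

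$$1-\lambda=O\big(\sqrt{\gamma/N}\big)=O\big(\gamma/\sqrt{\varepsilon\sigma}\big). \tag{13}$$

For $i\in\mathbb Z$, let band $i$ consist of the steps with $2^{i-1}\varepsilon^{1/3}<\sigma\le2^i\varepsilon^{1/3}$. The gains in a band sum to at most $2\ln2+1/2<2$. By (10), each is at least $2^{-i-1}\varepsilon^{2/3}$. So band $i$ has $O(2^i\varepsilon^{-2/3})$ steps. We use this bound for $i\le0$.

For a nonempty band with $i\ge1$, put $\gamma_*=c\,2^{i/2}\varepsilon^{2/3}$. Throughout the band, $\gamma_*$ is comparable to $c\sqrt{\varepsilon\sigma}$, and $\varepsilon\sigma\le1$. By (12), we can choose the absolute constant $c>0$ so that $\gamma_*\le1/8$ and every step of the band with gain at most $\gamma_*$ has $\eta=0$.

At most $2/\gamma_*$ steps of the band have gain above $\gamma_*$. The other gains lie in $O(i)$ intervals $(\gamma/2,\gamma]$ with $\gamma\le\gamma_*$. Suppose one such interval contains the gains of $j$ steps, and let $\lambda$ be the ratio of the last of their levels to the first. Then $\lambda^2\le(1-\gamma/2)^{j-1}$, so by (13)

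$$(j-1)\gamma/2\le2\ln(1/\lambda)\le4(1-\lambda)=O(\gamma/\gamma_*).$$

Thus $j=O(1/\gamma_*)$, and the band has $O(i/\gamma_*)$ steps. The total over all bands is

$$O(\varepsilon^{-2/3})\Big(\sum_{i\le0}2^i+\sum_{i\ge1}i\,2^{-i/2}\Big)=O(\varepsilon^{-2/3}).$$

Anchor searches use no products. Step 3 uses $O(\log(2\Lambda/\varepsilon))$ products and $O(\log^2(2\Lambda/\varepsilon))$ resolvents, and Step 4 uses $4k$ of each. Together with Part 3, this proves both counts.

***Part 6.** The output of Step 4 satisfies (a).*

For the balanced pair, put $\tilde\Psi=\Psi+2\varepsilon^2$. Then $T=\sigma^2\tau\ge\tilde\Psi>S$. Hence $\tau>0$, and each update gives $\|v\|^2\le S/\tau<\sigma^2$. All $2k$ rounds are therefore well defined. By Part 2 they have the same values of $\theta,\tau,\|u\|,N,\alpha$, and from the second round on they have the same $r$.

For $1\le t\le k$, define $q_t$ and $\delta_t\in[0,2]$ by

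$$q_t=\tfrac12\|x_t-x_{t+k}\|^2,\qquad[\tilde w_t,\tilde w_{t+k}]=(1-\delta_t)\sigma^2.$$

Firm nonexpansiveness, (3) and (R1) give

$$\|u_t-u_{t+k}\|^2\le\langle u_t-u_{t+k},p_t-p_{t+k}\rangle=2\tau q_t. \tag{14}$$

For $t<k$ we have $2\sigma^2\delta_{t+1}=\|u_t-u_{t+k}\|^2/\tau^2$. Therefore

$$\tilde\Psi\delta_{t+1}\le T\delta_{t+1}\le q_t. \tag{15}$$

Apply Lemma 2.3 with $a=\eta x_0$ and $\xi=(1-\eta)\tilde w_t$, with the noise coefficients held fixed, and pass to the limit by Lemma 2.5. Since $\|x_0\|\le1$, the norm of the mean is at least $|\alpha|$. Using $N\le\Psi$ and $\delta_t\le2$, we get

$$q_t\le\big(\delta_t-\tfrac{\delta_t^2}2\big)\Psi+\tfrac{\delta_t^2}2(N-\alpha^2)\le\tilde\Psi\delta_t-\big(\varepsilon^2+\tfrac{\alpha^2}2\big)\delta_t^2.$$

The choice of the anchor weight now enters through (6), which gives

$$\tilde\Psi^2\le(2\alpha+3\varepsilon^2)^2\le18\big(\varepsilon^2+\tfrac{\alpha^2}2\big).$$

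With $E_t=\tilde\Psi\delta_t$, we conclude that $q_t\le E_t-E_t^2/18$. By (15), $E_{t+1}\le E_t-E_t^2/18$, so $q_k\le E_k\le18/k$. By (14),

$$\|u_{2k}-u_k\|\le6/\sqrt k.$$

Average (4) over $t=k+1,\dots,2k$, using $\theta v=-(\Psi/T)u_{t-1}$ in round $t$:

$$A\bar x-\bar y=\frac{u_{2k}-u_k}k+\frac{\Delta+2\varepsilon^2}T\cdot\frac1k\sum_{t=k}^{2k-1}u_t-\varepsilon h_0.$$

Here $\|u_t\|/T\le1/\sigma$, $0\le\Delta\le\varepsilon\sigma$ and $\sigma^2\ge T\ge2\varepsilon^2$. So the middle term has norm at most $3\varepsilon$, and

$$\|A\bar x-\bar y\|\le6k^{-3/2}+4\varepsilon\le10\varepsilon.$$

At each of the three places where the algorithm returns, we have thus shown $\|A\bar x-\bar y\|<16\varepsilon$. The corresponding arguments of $J$ have norm at most $\sqrt\Lambda/\varepsilon<\ell$, and those of $F$ have norm at most $\sqrt7<\ell$. This contradicts the choice of failing outcomes in Part 1. $\square$

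## 4 Lower bounds

Both examples in this section are split feasibility problems that satisfy (G) with $d=m$.

We use the following standard consequences of rotational invariance and asymptotic freeness (see [23, Chapter 5]). Let $a$ be a unit vector independent of $A$. All limits are in probability as $m\to\infty$.

- We have $\|A\|\to2$ and $\langle a,(A^*A)^ja\rangle\to\int\lambda^{2j}\,d\nu$, where $\nu$ is the semicircle law on $[-2,2]$.
- Let $P$ be a coordinate projection of rank $\lfloor\kappa m\rfloor$, where $\kappa\in[0,1]$. If $W$ is a word of length $j$ in $A^*PA$ and $A^*(I-P)A$, then $\langle a,Wa\rangle$ tends to a polynomial in $\kappa$ of degree at most $j$. This is the mixed moment of two free Poisson variables with rates $\kappa$ and $1-\kappa$.

**Theorem 4.1** *Let $d=m$ and $x_0=0$, and let $z$ be uniform on the unit sphere and independent of $A$. Let $C=\mathbb R^m$ and $Q=\{Az\}$. Fix $k$. For any methods, possibly randomized and depending on $m$, that use at most $k$ products and any number of resolvents, the output $x$ satisfies*

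$$\mathbb P\big(\operatorname{res}(x)\ge(k+3)^{-3/2}\big)\to1\qquad(m\to\infty).$$

*Proof.* The resolvents reveal only $Az$, which we give to the method. Define $M(a,a')=(A^*a',Aa)$ on $H_1\oplus H_2$. A product is a query $Mq$ with $q$ in one of the two factors, and $\operatorname{res}(x)=\|M(x-z)\|$.

By linearity, we may assume that the queries $q_1,\dots,q_k$ are orthonormal. Add one more such query so that $x\in\operatorname{span}(q_1,\dots,q_{k+1})$. Put

$$V_t=\operatorname{span}(Mz,q_1,Mq_1,\dots,q_t,Mq_t),\qquad V'_t=V_t+\mathbb Rq_{t+1}.$$

***Part 1.** Two estimates.*

Condition on the randomness of the method, on $Mz$ and on the first $t$ answers. The law of $(A,z)$ is then invariant under the rotations of the two factors that fix $V_t$ pointwise. This follows by induction, since conditioning an invariant law on an equivariant statistic preserves invariance under the stabilizer of its value.

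Suppose $V'_t\ne V_t$, and let $q$ be the normalized component of $q_{t+1}$ orthogonal to $V_t$. The invariance gives $\mathbb E[\langle q,M^jz\rangle^2/\|M^jz\|^2]\le1/(m-2t-1)$. Hence, in probability,

$$\langle q,M^jz\rangle\to0\quad\text{for every }j\ge0. \tag{16}$$

Now condition also on $z$, and regard $Mz$ as an earlier product. As in Lemma 2.4, the unexplored block of $A$ is still Gaussian. Since $\dim V'_t$ is bounded, we have, in probability,

$$\operatorname{dist}(Mq_{t+1},V'_t)\ge\operatorname{dist}\big(q_{t+1},\operatorname{span}(z,q_1,\dots,q_t)\big)-o(1). \tag{17}$$

***Part 2.** Reduction to polynomials.*

Suppose the theorem fails. Choose a sequence of outcomes with $\operatorname{res}(x)<(k+3)^{-3/2}$ along which (16), (17) and the random matrix limits above hold, and pass to the limit. Let $\Pi$ be the orthogonal projection onto the closed span of $\{M^jz:j\ge0\}$. It commutes with $M$, and $\|\varphi(M)z\|=\|\varphi\|_{L^2(\nu)}$ for polynomials $\varphi$.

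Put $Z_t=\operatorname{span}(Mz,\dots,M^{t+1}z)$. We claim that $\Pi V_t\subset Z_t$. This is clear for $t=0$. If it holds for $t$, then (16) gives $\Pi V'_t\subset Z_t$. Since $z\notin Z_t$, we have $z\notin V'_t$, so $z,q_1,\dots,q_{t+1}$ are linearly independent in the limit.

By (17), $Mq_{t+1}$ is then at positive distance from $V'_t$. The new unit basis vector of $V_{t+1}$ is therefore a bounded combination of $Mq_{t+1}$ and a vector of $V'_t$. This gives $\Pi V_{t+1}\subset Z_{t+1}$.

The same argument shows that $Mq_1,\dots,Mq_{k+1}$ are linearly independent in the limit. As $Mx$ is bounded, so is $x$, and $\Pi x\in Z_k$. Thus

$$\operatorname{res}(x)\ge\|M(z-\Pi x)\|=\|\varphi\|_{L^2(\nu)}$$

for a polynomial $\varphi$ of degree at most $k+2$ with $\varphi'(0)=1$.

The orthonormal polynomials of $\nu$ are $U_j(\lambda/2)$, where $U_j$ are the Chebyshev polynomials of the second kind. Their derivatives at 0 vanish for even $j$ and equal $\pm i$ for $j=2i-1$. By the Cauchy–Schwarz inequality,

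$$\|\varphi\|_{L^2(\nu)}^{-2}\le\sum_{1\le i\le(k+3)/2}i^2<(k+3)^3,$$

which is a contradiction. $\square$

A method has *predetermined coefficients* if it has two properties. First, starting from $x_0$, it carries out a fixed list of products, resolvent evaluations and linear combinations, with coefficients independent of the problem and of $m$. Second, it returns $x_0$ whenever $x_0$ is a solution. Examples are (1), its inertial and anchored variants with prescribed parameters, and the method of [5] with a fixed step size.

**Theorem 4.2** *For every method with predetermined coefficients that uses at most $k$ products, there are split feasibility problems satisfying (G) with $d=m$ such that*

$$\mathbb P\Big(\operatorname{res}(x)\ge\frac1{3(k+1)}\Big)\to1\qquad(m\to\infty).$$

*Proof.* Take $z=0$, a unit vector $x_0$, $C=\mathbb Rx_0$ and $Q=\ker P$, with $P$ as above. The output is a fixed linear combination of words in $x_0x_0^\top$, $A^*PA$ and $A^*(I-P)A$, applied to $x_0$. Each word has at most $k/2$ letters of the last two kinds.

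Hence $\langle x,x_0\rangle\to\varphi(\kappa)$ for a polynomial $\varphi$ of degree at most $k/2$. When $\kappa=0$, the point $x_0$ is a solution, so $\varphi(0)=1$.

The odd polynomial $s\varphi(s^2)$ has degree at most $k+1$ and derivative 1 at 0. By Bernstein's inequality, there is $\kappa\in[0,1]$ with $\sqrt\kappa\,|\varphi(\kappa)|\ge1/(k+1)$. Finally,

$$|\langle x,x_0\rangle|\,\|PAx_0\|\le\operatorname{dist}(Ax,Q)+\|A\|\operatorname{dist}(x,C).$$

Since $\|PAx_0\|\to\sqrt\kappa$ and $\|A\|\to2$, the result follows. $\square$

## 5 Applications

Throughout this section, $A$, $x_0$ and $z$ are as in (G), and $\varepsilon\in(0,1]$ is fixed.

### 5.1 Split feasibility problem

The resolvent of a normal cone is the metric projection, for every parameter. Algorithm 3.1 then uses $J=P_C$ and $F=I-P_Q$, and $\beta$ plays no role.

**Theorem 5.1** *Let $C\ni z$ and $Q_0\ni0$ be closed convex sets chosen independently of $A$, and let $Q=Az+Q_0$. With probability tending to one as $m\to\infty$, uniformly in the sets, Algorithm 3.1 returns*

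$$\bar x\in C\quad\text{with}\quad\operatorname{dist}(A\bar x,Q)\le16\varepsilon$$

*after $O_\Lambda(\varepsilon^{-2/3})$ products and $O_\Lambda(\varepsilon^{-2/3}\log(2/\varepsilon))$ projections. The number of products has the optimal order on this class.*

*Proof.* In Theorem 3.1(a), convexity gives $\bar x\in C$ and $\bar y\in Q$. Optimality is Theorem 4.1. $\square$

For example, $Q$ may be a ball, in any norm, centered at noisy data $Az+\xi$. It is enough that $\xi$ and the radius are independent of $A$, and that the radius is at least the norm of $\xi$.

### 5.2 Split minimization problem

Let $f$ on $\mathbb R^d$ and $\psi$ on $\mathbb R^m$ be proper, lower semicontinuous convex functions, chosen independently of $A$. Suppose that $z$ minimizes $f$ and 0 minimizes $\psi$, and normalize both minima to zero. With $B_1=\partial f$ and $B=\partial\psi$, the SVIP asks for a common minimizer of the two terms of

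$$\Phi(x)=f(x)+\psi(Ax-Az).$$

The resolvents are proximity operators.

**Theorem 5.2** *In this setting, suppose also that $\psi$ has a 1-Lipschitz gradient. With probability tending to one as $m\to\infty$, uniformly in $f$ and $\psi$, Algorithm 3.1 returns $\bar x$ with $\Phi(\bar x)\le257\varepsilon^2$ after $O_\Lambda(\varepsilon^{-2/3})$ products. The resulting order $k^{-3}$ after $k$ products is optimal on this class.*

*Proof.* The definition of the proximity operator gives $f(J_\beta^{B_1}a)\le\|a-z\|^2/(2\beta)$. By Theorem 3.1(a) and convexity, both $f(\bar x)$ and $\psi(\bar y-Az)$ are at most $\ell^2/(2\beta)=\varepsilon^2/4$. The descent lemma and the inequality $\|\nabla\psi\|^2\le2\psi$ give

$$\psi(A\bar x-Az)\le2\psi(\bar y-Az)+\|A\bar x-\bar y\|^2\le\varepsilon^2/2+256\varepsilon^2.$$

For optimality, take $f=0$ and $\psi=\frac12\|\cdot\|^2$. The resolvents again reveal only $Az$, so the proof of Theorem 4.1 gives $\Phi(x)\ge\frac12(k+3)^{-3}$ with probability tending to one. $\square$

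## 6 Conclusions

For split variational inclusions with a large Gaussian matrix and a planted solution, the optimal residual after $k$ products has order $k^{-3/2}$. A self-adaptive method attains it for all maximal monotone operators satisfying (G), and square linear systems are already a hardest case. Predetermined coefficients cannot guarantee an order better than $k^{-1}$.

The result is asymptotic: we do not estimate $m_0$, and the constants have not been optimized. For operators other than normal cones, the method uses a resolvent parameter of order $\varepsilon^{-4}$. Non-Gaussian matrices, and accuracies that decrease polynomially with the dimension, are not covered.
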